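\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,mathrsfs}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\sB}{\mathscr{B}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\Law}{\operatorname{Law}}
\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\dif}{\mathrm{d}}
\newcommand{\ip}[1]{\langle #1\rangle}
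\newcommand{\Xs}{X^{\star}}
\newcommand{\XsT}{X^{\star T}}
\newcommand{\tA}{\widetilde A}

\title{Playing by Ear: The Optimal Learning Curve\\ for Unknown Covariance\\[4pt]
\Large Streaming algorithms of subquadratic memory\\ on GLMs and multi-index models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider learning a generalized linear or multi-index model in one pass over $td$ Gaussian samples in dimension $d$. The data covariance has unknown eigenvectors and any spectrum bounded away from zero and infinity. We determine the exact limit, as $d\to\infty$, of the smallest risk attainable with $o(d^2)$ bits of memory and unlimited computation. This limit is given by a deterministic recursion on the spectrum, and stochastic gradient descent (SGD) with finitely many auxiliary vectors approaches it to any accuracy. Thus the linear span assumption of first-order optimization costs nothing in this setting, not even a constant factor. For spiked covariances the optimal curve solves a closed matrix ODE. For single-index models with a general spectrum, it is bounded below by a constant times the error of $O(t)$ exact conjugate gradient steps. The proof controls the Fisher information that the memory carries about rotations of the problem.
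\end{abstract}

\section{Introduction}

A learning curve records the risk of an algorithm against the number of samples it has seen. Collins-Woodfin, Paquette, Paquette and Seroussi \cite{CPPS} showed that the learning curves of streaming SGD on generalized linear models (GLMs) and multi-index models become deterministic in high dimension. They computed these curves for an arbitrary data covariance $K$. As they stress, a learner who does not know $K$ cannot whiten the data, and the spectrum of $K$ then governs the speed of learning.

Exact curves allow one optimizer to be compared with another. They leave open which curve is the best possible. A learner who can store the data faces a statistical problem only, so the question needs a constraint on resources. We constrain memory, and nothing else: the learner has $o(d^2)$ bits. This permits momentum, averaging, Adam, sketched preconditioners and networks of width $o(d/\log d)$, all at logarithmic precision. We find the optimal learning curve of this class.

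\paragraph{Key contributions:}
\begin{itemize}
\item We define a deterministic curve $V_\star(t)$ from the spectrum of $K$, the alignment of the target with that spectrum, and the law of the labels. No algorithm of subquadratic memory improves on it, and SGD with finitely many auxiliary vectors approaches it (Theorem~\ref{thm:main}).
\item For spiked covariances, we reduce the optimal curve to a closed ODE (Proposition~\ref{prop:spiked}).
\item For general spectra, we compare it with the conjugate gradient method on the population problem (Proposition~\ref{prop:cg}).
\end{itemize}

\paragraph{High-dimensional structure.}
Fix the number of indices $\ell$. An instance consists of a covariance $K\in\R^{d\times d}$, a target $\Xs\in\R^{d\times\ell}$ and a label density $p$. The samples $(a_k,y_k)$ are independent copies of
\[
a\sim N(0,K),\qquad u=\XsT a,\qquad y\sim p(\cdot\mid u).
\]

\begin{assumption}[Data]\label{ass:data}
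There are constants $0<\underline K\le\overline K$ with $\underline K I\preceq K\preceq\overline K I$. There are a probability measure $\mu$ and an $\ell\times\ell$ matrix-valued measure $\nu$ such that, for continuous $g$,
\[
\tfrac1d\tr g(K)\to\int g\,\dif\mu,\qquad \XsT g(K)\Xs\to\int g\,\dif\nu .
\]
The matrix $\rho=\int\lambda\,\nu(\dif\lambda)$ is positive definite. We write $\mu_j=\int\lambda^j\mu(\dif\lambda)$.
\end{assumption}

\begin{assumption}[Labels]\label{ass:labels}
The labels lie in a standard Borel space. The density $p(y\mid u)$ does not depend on $d$, is positive, and is $C^1$ in $u$. With $s(u,y)=\nabla_u\log p(y\mid u)$, there is a constant $C$ such that for all $u,u'$,
\[
\KL\big(p(\cdot\mid u)\,\|\,p(\cdot\mid u')\big)\le C\|u-u'\|^2,
\qquad \E\big[e^{\|s(u,y)\|^2/C}\mid u\big]\le2 .
\]
\end{assumption}

Assumption~\ref{ass:labels} holds for logistic and softmax regression with sampled labels. It also holds for the student--teacher model $y=g(u+\sigma\epsilon)$ of \cite{CPPS}, with standard Gaussian $\epsilon$, any $\sigma>0$ and any measurable $g$. There the first bound follows from data processing, and the second from $s=\E[\epsilon\mid u,y]/\sigma$. This covers noisy least squares, probit regression and phase retrieval.

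\paragraph{Streaming algorithms with unknown covariance.}
We hide only the orientation of the instance. The learner receives $(\Omega a_k,y_k)$, where $\Omega$ is an independent Haar orthogonal matrix. It therefore faces the covariance $\Omega K\Omega^T$ and the target $\Omega\Xs$.

\begin{definition}
A \emph{streaming algorithm with $J$ bits} has a state in $\{0,1\}^J$. At step $k$ it replaces the state by a measurable function of the state, $k$ and $(\Omega a_k,y_k)$. After $\lfloor td\rfloor$ steps it is shown a fresh input $\Omega a$, and makes a prediction from this input and its state. All these functions may depend on $d,t,K,\Xs,p$ and on an independent random seed.
\end{definition}

\paragraph{SGD with buffers.}
The optimal algorithm keeps a matrix $X$ with a bounded number of columns, which we call buffers. In the unrotated coordinates, its step has the form
\begin{equation}\label{eq:sgd}
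X\ \leftarrow\ X+\tfrac1d\,a_k\,\varphi_k(X^Ta_k,y_k)^T .
\end{equation}
This is the recursion of \cite{CPPS}, with the negative gradient of the outer loss replaced by a time-dependent vector field. It commutes with rotations, so it can be run without knowing $\Omega$.

To specify the vector field we need a low-dimensional model. For $0\preceq V\preceq\rho$, let $\omega\sim N(0,\rho-V)$, let $u\mid\omega\sim N(\omega,V)$, and let $y\sim p(\cdot\mid u)$. For $V\succ0$, put
\[
f_V(\omega,y)=V^{-1}\E[u-\omega\mid\omega,y],\qquad F(V)=\E[f_Vf_V^T].
\]
For a bounded measurable loss $\mathcal L$, let $\mathcal R(V)=\inf_g\E\,\mathcal L(g(\omega),y)$.

\paragraph{High-dimensional deterministic equivalent.}
Fix $t>0$ and a number of stages $n$, and set $\kappa=t/n$. We define matrix-valued measures $\sB_0,\dots,\sB_n$ of increasing size, starting from $\sB_0=\nu$. Given $\sB_m$, let
\[
B_m=\int\lambda\,\sB_m(\dif\lambda),\qquad (u,x)\sim N(0,B_m),\qquad y\sim p(\cdot\mid u),
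\]
where $u$ consists of the first $\ell$ coordinates. Put $\omega=\E[u\mid x]$ and $V_m=\operatorname{Cov}(u\mid x)$. Let the vector $\phi_m(x,y)$ list an $L^2$-orthonormal basis for the span of the coordinates of $x$ and of $f_{V_m}(\omega,y)$. Set $\Gamma_m=B_m^{-1}\E[(u,x)\phi_m^T]$ and
\begin{equation}\label{eq:recursion}
\sB_{m+1}(\dif\lambda)=
\begin{pmatrix}I\\ \sqrt\kappa\,\lambda\Gamma_m^T\end{pmatrix}
\sB_m(\dif\lambda)
\begin{pmatrix}I& \sqrt\kappa\,\lambda\Gamma_m\end{pmatrix}
+\begin{pmatrix}0&0\\0&I\end{pmatrix}\lambda\,\mu(\dif\lambda).
\end{equation}
By induction every $B_m$, and hence every $V_m$, is positive definite. We write $V^{(n)}(t)=V_n$.

The corresponding algorithm, \emph{Krylov SGD}, splits the stream into $n$ consecutive batches of size $b$, with $b/d\to\kappa$. It starts with no buffers and sets
\begin{equation}\label{eq:krylov}
X_{m+1}=\Big(X_m,\ \ \frac1{\sqrt\kappa\,d}\sum_{i\in\text{batch }m+1}a_i\,\phi_m(X_m^Ta_i,y_i)^T\Big).
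\end{equation}
The new columns are accumulated one sample at a time, so this has the form \eqref{eq:sgd}, with at most $\ell(2^n-1)$ buffers. The output is $\widehat X=X_nc$, where $c$ is the deterministic matrix with $\omega=c^Tx$ at stage $n$.

\begin{theorem}[Optimal learning curve]\label{thm:main}
Suppose Assumptions~\ref{ass:data} and~\ref{ass:labels} hold, and fix $t>0$. There are a matrix $V_\star(t)$ and constants $C_t,c_t>0$ such that
\begin{equation}\label{eq:rate}
V_\star(t)\preceq V^{(n)}(t)\preceq V_\star(t)+C_t\,n^{-c_t}I\qquad\text{for all }n,
\end{equation}
and the following hold.
\begin{enumerate}
\item[(i)] Consider any streaming algorithms with $J=o(d^2)$ bits, which predict $\hat u$ or $\hat y$ on the fresh sample. For every $v\in\R^\ell$ and every bounded loss $\mathcal L$,
\[
\liminf_{d\to\infty}\E\ip{v,\hat u-u}^2\ge v^TV_\star(t)v,
\qquad
\liminf_{d\to\infty}\E\,\mathcal L(\hat y,y)\ge\mathcal R(V_\star(t)).
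\]
\item[(ii)] For fixed $n$, Krylov SGD can be run with $O(d\log d)$ bits. Whatever the orientation,
\[
(\widehat X-\Xs)^TK(\widehat X-\Xs)\to V^{(n)}(t)\quad\text{in probability.}
\]
Predictions based on $\widehat X^Ta$ come arbitrarily close to both bounds in (i) when $n$ is large.
\end{enumerate}
\end{theorem}

The theorem applies to each instance separately. For an algorithm that commutes with rotations, (i) bounds the risk on the given pair $(K,\Xs)$, with no prior. By a diagonal argument, improving on the curve by a fixed amount requires at least a constant times $d^2$ bits.

\begin{remark}[Scope]
We treat one pass, fixed $t$, a bounded condition number and noisy labels. The noise may be arbitrarily small and the condition number arbitrarily large, but neither varies with $d$. For general $\mu$ we have no closed form for $V_\star$; it is determined by \eqref{eq:recursion} and \eqref{eq:rate}. We have not tried to minimize the number of buffers.
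\end{remark}

\paragraph{Idea of the proof.}
We run Krylov SGD alongside an arbitrary algorithm. Given the buffers alone, the posterior is invariant under the rotations that fix them. The algorithm can gain an advantage only by breaking this invariance in the directions generated from $\Xs$ and the buffers by powers of $K$. We measure this by a Fisher information $\eta_m$.

The score of a new batch has two parts. The part that can be computed from the labels and the old buffers is removed by passing to rotations that also fix the new buffers. The other part depends on vectors that the algorithm does not yet know, and we show that $o(d^2)$ bits cannot retain it. A Gronwall argument then keeps $\eta_m$ small.

\subsection{Related work}

\paragraph{Limit theory for SGD.}
Deterministic equations for online learning go back to Saad and Solla \cite{SS}; see \cite{BGJ} for a general limit theorem and \cite{CPPS} for general covariance. The measures $\sB_m$ play the role of the matrices $\sB_i(t)$ of \cite{CPPS}. For identity covariance, Kinouchi and Caticha \cite{KC} optimized over update rules, and Opper \cite{Op} gave a Bayesian formulation. The function $f_V$ comes from that work. Manoel et al.\ \cite{MKTZ} study optimality among procedures that pass only coordinate marginals between batches.

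\paragraph{Acceleration.}
For anisotropic least squares, suitably scaled momentum can improve on SGD \cite{JKKNS,PP,DANA}. A memory-constrained preconditioned method is analyzed at the level of rates in \cite{PM}. With exact gradients, the optimal span method for a given spectrum is described by orthogonal polynomials \cite{PS}.

\paragraph{Lower bounds for first-order methods.}
Reducing general algorithms to span methods by hiding a rotation is an idea of Nemirovski and Yudin \cite{NY}; see \cite{CDLLN} for matrix--vector queries. Exact optimality of approximate message passing among first-order methods is proved in \cite{CMW,MW}. These results restrict how the algorithm accesses the problem. Here it sees each sample in full.

\paragraph{Memory lower bounds.}
Following Raz \cite{Raz}, Sharan, Sidford and Valiant \cite{SSV} proved a memory--sample tradeoff for isotropic regression. They conjectured a polynomial cost in the condition number when the covariance is unknown. For noiseless isotropic regression, \cite{OA1,OA2} show that subquadratic memory requires order $d\log(1/\varepsilon)$ samples for accuracy $\varepsilon$. Those bounds hold up to constants, and they allow exact labels and $d$-dependent accuracy, which we do not. Posterior replicas are used for memory lower bounds in \cite{OA2}, and the Fisher information of a compressed message is studied in \cite{BHO}. We use both ideas. To our knowledge, the exact optimal risk under an unknown anisotropic covariance has not been determined before, even for least squares.

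\paragraph{Outline of the paper.}
Section~\ref{sec:examples} gives examples, with calculations in Appendix~\ref{app:examples}. Section~\ref{sec:prelim} collects tools and analyzes Krylov SGD. Section~\ref{sec:score} proves Theorem~\ref{thm:main} from two estimates, which are established in Section~\ref{sec:estimates}.

\section{Examples}\label{sec:examples}

\subsection{Linear regression}
Let $\ell=1$ and $y=u+\sigma\epsilon$. Then $f_V=(y-\omega)/(V+\sigma^2)$, so $\phi_m$ spans the coordinates of $(x,y)$. Let $\widehat K_m$ and $\hat g_m$ be the averages of $a_ia_i^T$ and $y_ia_i$ over batch $m$. The buffers span the \emph{time-ordered Krylov space}
\[
\operatorname{span}\big\{\widehat K_{m_j}\cdots\widehat K_{m_2}\,\hat g_{m_1}:\ 1\le m_1<m_2<\dots<m_j\le n\big\}.
\]
By Theorem~\ref{thm:main}, the best vector in this space is within $C_tn^{-c_t}$ of the best risk attainable in subquadratic memory. The space does not depend on $\mu$, $\nu$ or $\sigma$, and its dimension does not depend on $d$. The best vector can therefore be fitted on $\sqrt d$ held-out samples, with no knowledge of the instance.

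\subsection{GLMs and multi-index models with spiked covariance}
Let $\Psi\in\R^{d\times k}$ have orthonormal columns, with $k$ fixed. Suppose that
\[
K=I+\Psi(\Lambda-I)\Psi^T,\qquad \Xs=\Psi\beta,
\]
where $\Lambda\succ0$ and $\beta\in\R^{k\times\ell}$ are fixed and $\beta$ has rank $\ell$. Since $\Lambda$ may have eigenvalue $1$, the target need not lie in the span of the spikes.

\begin{proposition}[An ODE for the optimal curve]\label{prop:spiked}
For every label law satisfying Assumption~\ref{ass:labels}, we have $V_\star(t)=\beta^T\mathsf C(t)\beta$. Here $\mathsf C=(\Lambda^{-1}+\Sigma)^{-1}$, and $\Sigma$ solves $\Sigma(0)=0$ and
\begin{equation}\label{eq:spiked}
\dot\Sigma=(I+\Sigma)\,\mathsf C\beta\,F(\beta^T\mathsf C\beta)\,\beta^T\mathsf C\,(I+\Sigma)
+(\Lambda-I)\,\Sigma(I+\Lambda\Sigma)^{-1}(\Lambda-I).
\end{equation}
\end{proposition}

The first term is learning from the labels. The second is unsupervised learning of the spikes, which the labels set in motion. When $K=I$ the second term vanishes, and we recover the classical online curve $\dot V=-VF(V)V$ of \cite{KC,Op}.

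\subsection{General spectra and conjugate gradients}

\begin{proposition}\label{prop:cg}
Let $\ell=1$, and let $k\ge7t\overline K^2/\mu_2$ be an integer. For every label law satisfying Assumption~\ref{ass:labels},
\[
V_\star(t)\ge\frac14\min\Big\{\int\lambda\,r(\lambda)^2\,\nu(\dif\lambda):\ r\text{ a polynomial},\ \deg r\le k,\ r(0)=1\Big\}.
\]
\end{proposition}

The minimum is the squared $K$-norm error after $k$ exact conjugate gradient steps on the system $KX=K\Xs$. For example, let $\mu$ be uniform on $[1/\varkappa,1]$, let $k=\lceil21t\rceil$, and choose $\nu$ extremal for the Chebyshev problem of degree $k$. Then
\[
V_\star(t)\ge\frac\rho4\Big(\frac{\sqrt\varkappa-1}{\sqrt\varkappa+1}\Big)^{2k}.
\]
For fixed $\varkappa$, this is a polynomial cost of the kind anticipated in \cite{SSV}.

The bound does not depend on the noise level. In contrast, least squares on the stored data uses $O(d^2\log d)$ bits and has limiting error $\sigma^2/(t-1)$ for $t>1$. So the exponent $2$ in the memory bound of Theorem~\ref{thm:main} cannot be increased.

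\section{Preliminaries}\label{sec:prelim}

\subsection{Conventions}
We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\|\cdot\|_\op$ for the operator norm, $\gamma$ for a standard Gaussian law, and $\mathcal I$ for mutual information.

All limits are taken as $d\to\infty$ with $n$ fixed. Constants $C,c$ depend only on $\ell$, $\rho$ and the constants in the assumptions. \emph{They do not depend on $n$, on the stage, on the number of buffers or on the algorithm.}

A random matrix is $O(x)$ if, for each $k$, its operator norm has $L^k$ norm at most $C_kx$ for all large $d$. It is $o(x)$ if these norms divided by $x$ tend to zero, at a rate that may depend on $n$. The symbol $o_P$ refers to convergence in probability.

\subsection{Gaussian inequalities}
We use four standard facts.
\begin{enumerate}
\item[(G1)] \emph{Logarithmic Sobolev inequality} \cite{Gr}. If $z$ has a weakly differentiable density $\pi$, then $\KL(\pi\|\gamma)\le\frac12\E\|\nabla\log\pi(z)+z\|^2$.

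\item[(G2)] \emph{Transport inequality} \cite{Ta}, applied conditionally. Let $z$ be a random vector and $\cG$ a $\sigma$-field. On an extended probability space there is $z^\circ\sim\gamma$, independent of $\cG$, with $\E\|z-z^\circ\|^2\le2\,\E\KL(\Law(z\mid\cG)\|\gamma)$.

\item[(G3)] Suppose that under $\pi_0$ the entries of $z$ are independent, centered and bounded by $2L$. For every law $\pi$ and every orthogonal projection $\Pi$,
\[
\E_\pi\|\Pi z\|^2\le16L^2\big(\KL(\pi\|\pi_0)+\rank\Pi\big).
\]
Indeed, Gaussian linearization and Hoeffding's lemma give $\E_{\pi_0}e^{\|\Pi z\|^2/16L^2}\le\E_\gamma e^{\|\Pi z\|^2/4}\le e^{\rank\Pi}$. The claim follows from the variational formula for relative entropy.

\item[(G4)] Let $Z$ be a standard Gaussian $b\times d$ matrix with $b\le d/2$ and $b/d\to\kappa$, and let $M$ be deterministic with $\|M\|_\op\le C$. Then
\[
ZMZ^T=(\tr M)I+O(\sqrt{bd}),\qquad (ZZ^T)^{-1}=O(1/d).
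\]
If the rank of $M$ stays bounded as $d\to\infty$, then $ZM=O(\sqrt b)$. Also $\|Z\|_\op\le C\sqrt d$ outside an event of exponentially small probability. See \cite[Chapters 4 and 6]{Ve} and \cite[Proposition A.3]{HMT}.
\end{enumerate}

\subsection{One stage of Krylov SGD}
Fix a stage $m$, and write $X=X_m$ and $W=W_m=(\Xs,X_m)$. For batch $m+1$, let $A$, $Y$, $S$ and $\Phi$ have rows $a_i$, $y_i$, $s(u_i,y_i)$ and $\phi_m(X^Ta_i,y_i)$, respectively. The new buffers are $A^T\Phi/(\sqrt\kappa\,d)$. Let $Q$ be the projection of $\R^b$ onto the orthogonal complement of the columns of $\Phi$. By the definition of $\phi_m$, we have $QAX=0$.

Write $A=ZK^{1/2}$, and let $\Pi_W$ project onto the columns of $K^{1/2}W$. With an independent copy $Z_1$ of $Z$, set $\bar Z=Z(I-\Pi_W)+Z_1\Pi_W$. Given the past, $\bar Z$ is standard Gaussian and independent of $(Z\Pi_W,Y)$, and the latter pair determines $\Phi$. Given also this pair,
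\begin{equation}\label{eq:split}
A^T\Phi\text{ is a function of }(I-Q)\bar Z,\qquad QA\text{ is a function of }Q\bar Z,
\end{equation}
and these two parts of $\bar Z$ are independent.

\begin{lemma}[Deterministic equivalent]\label{lem:se}
For each $m$ and each continuous $g$, we have $W_m^Tg(K)W_m\to\int g\,\dif\sB_m$ in probability. Moreover,
\begin{equation}\label{eq:new}
\frac{A^T\Phi}{\sqrt\kappa\,d}=\sqrt\kappa\,KW_m\Gamma_m+K^{1/2}\zeta+o_P(1),
\end{equation}
where $\zeta$ has independent $N(0,1/d)$ entries and is independent of the past, $\Omega$ and $QA$, taken jointly.
\end{lemma}

\begin{proof}
The case $m=0$ of the first claim is Assumption~\ref{ass:data}. Suppose it holds at stage $m$. Given $X$, the pairs $(W^Ta_i,y_i)$ are i.i.d. Since $W^TKW\to B_m\succ0$, their density with respect to the law of $((u,x),y)$ tends to $1$ in every $L^k$, in probability. Under the latter law $\phi_m$ has all moments. The law of large numbers therefore gives
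\[
\Phi^T\Phi/b\to I,\qquad W^TA^T\Phi/b\to B_m\Gamma_m .
\]
Put $\zeta=\bar Z^T\Phi(\Phi^T\Phi)^{-1/2}/\sqrt d$, using fresh Gaussians on the vanishing event that $\Phi^T\Phi$ is singular. Its law and independence follow from \eqref{eq:split}. Now \eqref{eq:new} follows from
\[
A^T\Phi=KW(W^TKW)^{-1}W^TA^T\Phi+K^{1/2}(I-\Pi_W)\bar Z^T\Phi
\]
and $\Pi_W\zeta=o_P(1)$. Finally, $W^Tg(K)\zeta\to0$ and $\zeta^Tg(K)\zeta\to(\int g\,\dif\mu)I$. Together with \eqref{eq:new}, this gives \eqref{eq:recursion}.
\end{proof}

The new buffers, together with a message carrying $o(d^2)$ nats, leave the batch close to a fresh Gaussian matrix.

\begin{lemma}[Decoupling]\label{lem:decouple}
Let $\cG\supset\sigma(X)$ be independent of the batch, and let $\mathsf J$ be a random variable. There is a matrix $A^\circ$ with the law of $A$, independent of $(\cG,A^T\Phi,\mathsf J)$, such that
\[
\E\|A-A^\circ\|^2\le C\,\mathcal I(\mathsf J;A,Y\mid\cG)+o(d^2).
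\]
\end{lemma}

\begin{proof}
Let $Z'=Q\bar Z+(I-Q)Z_2$, where $Z_2$ is another independent copy of $Z$. By \eqref{eq:split}, $Z'$ is standard Gaussian and independent of $(\cG,A^T\Phi)$. The difference $Z-Z'$ has bounded rank, so $\E\|Z-Z'\|^2=o(d^2)$. By the chain rule and data processing,
\[
\mathcal I(Z';\cG,A^T\Phi,\mathsf J)=\mathcal I(Z';\mathsf J\mid\cG,A^T\Phi)\le\mathcal I(\mathsf J;A,Y\mid\cG).
\]
Apply (G2) to $Z'$ and multiply by $K^{1/2}$.
\end{proof}

\subsection{Krylov vectors and frames}
A \emph{Krylov vector at stage $m$} is a sequence of $X_m$-measurable vectors $\xi\in\R^d$, with norms bounded by a deterministic constant, of the form
\[
\xi=\sum_jg_j(K)W_{m,j}+o_P(1).
\]
Here the $W_{m,j}$ are the columns of $W_m$, and the $g_j$ are fixed continuous functions on $[\underline K,\overline K]$. By Lemma~\ref{lem:se}, inner products of Krylov vectors converge to constants. Let $P_m$ be the Euclidean projection onto the orthogonal complement of the columns of $X_m$. The Krylov vectors form a linear space, which is preserved by $K$, $K^{-1}$ and $P_m$.

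A \emph{frame at stage $m$} is a matrix $E$ with $q\le\ell+2$ columns, all of them Krylov vectors, such that
\[
E^TKE=I,\qquad E^TKX=0,\qquad\text{the columns of $\Xs$ lie in }\operatorname{span}(X,E).
\]
Given any two Krylov vectors, there is a frame for which both lie within $o_P(1)$ of $\operatorname{span}(X,E)$. To build it, apply Gram--Schmidt in the $K$-inner product to $X$, $\Xs$ and the two vectors. Skip either of the two if its residual tends to zero, and complete the frame arbitrarily on the vanishing event where the procedure degenerates.

For a frame, put $U=AE$ and $\beta=E^TK\Xs$. Given $X$, the matrix $U$ is standard Gaussian and independent of $AX$. We can write
\begin{equation}\label{eq:u}
u_i=\omega_i+\beta^TU_i,
\end{equation}
where $\omega_i$ is linear in $X^Ta_i$. Here $\beta^T\beta\to V_m$, and $\omega_i$ converges in law to $N(0,\rho-V_m)$. The conditional law of $U_i$ given $(X,X^Ta_i,y_i)$ is
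\begin{equation}\label{eq:pi}
\pi_i(\dif z)\propto p(y_i\mid\omega_i+\beta^Tz)\,\gamma(\dif z).
\end{equation}

\begin{lemma}\label{lem:features}
Let $\chi$ be a column of $U$ or of $S$, and let $\Delta_i=\chi_i-\E[\chi_i\mid X,X^Ta_i,y_i]$. Then $Q\chi=\Delta+o(\sqrt d)$.
\end{lemma}

\begin{proof}
Let $\bar s_i=\E[s(u_i,y_i)\mid X,X^Ta_i,y_i]$. Integration by parts in \eqref{eq:pi} shows that the mean of $\pi_i$ is $\beta\bar s_i$. Under the limit law, the same calculation gives $\E[s\mid x,y]=f_{V_m}(\omega,y)$.

Thus $\bar s_i$ and $f_{V_m}$ are conditional expectations of the same function under two laws whose density ratio tends to $1$ in every $L^k$. Their difference tends to zero in $L^2$ given $X$, in probability. Since $f_{V_m}$ is a linear function of $\phi_m$, we get $Q(\chi-\Delta)=o_P(\sqrt d)$.

Next, $\Phi^T\Delta$ is a sum of conditionally i.i.d.\ centered terms, so $(I-Q)\Delta=o_P(\sqrt d)$. Both $\chi$ and $\Delta$ are $O(\sqrt d)$, which upgrades the convergence to every $L^k$.
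\end{proof}

\section{The rotational score}\label{sec:score}

Fix a sequence of algorithms with $J=o(d^2)$ bits. For a lower bound on an expected loss we may fix the seed, so we take the algorithms to be deterministic. Let $\kappa\le1/4$ and $b=\lceil\kappa d\rceil$. The algorithm ignores the samples after step $\lfloor td\rfloor$.

Let $M_m$ be the state after batch $m$. For the analysis only, run \eqref{eq:krylov} on the unrotated samples in exact arithmetic, and set
\[
\cF_m=\sigma(\Omega,X_m,M_1,\dots,M_m).
\]
Note that $X_m$ is independent of $\Omega$.

\subsection{Rotations that fix the buffers}
Let $\sigma_i=K^{-1}a_i-\Xs s(u_i,y_i)$. This is minus the gradient in $a_i$ of the log density of a sample. Define
\[
D_j=\sum_{i\in\text{batch }j}(\sigma_ia_i^T-a_i\sigma_i^T),
\qquad
T_m=\frac1d\,P_m\,\E\Big[\sum_{j\le m}D_j\ \Big|\ \cF_m\Big]P_m .
\]
Write $w\wedge\xi=w\xi^T-\xi w^T$. When the data matrix of batch $j$ is multiplied on the right by $e^{\tau\,w\wedge\xi}$, its log density has derivative $\ip{w,D_j\xi}$ at $\tau=0$. All moments of $\|T_m\|_\op$ are bounded uniformly in $d$.

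The field $\cF_{j+1}$ is generated by $\cF_j$ and by a function of $\cF_j$ and an independent batch. Hence
\begin{equation}\label{eq:chain}
\E[D_j\mid\cF_m]=\E[D_j\mid\cF_j]\qquad(j\le m).
\end{equation}

\begin{lemma}\label{lem:score}
Let $\varpi(\mathsf m\mid\Omega,X_m)$ be the conditional probability that $(M_1,\dots,M_m)=\mathsf m$.
\begin{enumerate}
\item[(a)] The function $R\mapsto\varpi(\mathsf m\mid\Omega R,X_m)$ is weakly differentiable on the group of orthogonal $R$ with $RX_m=X_m$. For $w,\xi$ orthogonal to $X_m$, its logarithmic derivative in the direction $w\wedge\xi$, at the realized states, is $d\,\ip{w,T_m\xi}$.
\item[(b)] $\E[T_m\mid X_m]=0$.
\item[(c)] $\E\|T_m\|^2=o(d)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\mathbf A$ be the data matrix of the first $m$ batches; we suppress the labels in the notation. Let $\E_0$ refer to independent $a_i\sim N(0,I)$ and $y_i\sim p(\cdot\mid0)$, and let $\mathsf L(\mathbf A)$ be the density of the true law with respect to this one.

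The reference law is invariant under rotations, and $X_m(\mathbf AR)=R^TX_m(\mathbf A)$. So the reference law given $X_m$ can be chosen invariant under $\mathbf A\mapsto\mathbf AR$ for all $R$ fixing $X_m$. The states are a function $\mathsf M$ of $\mathbf A\Omega^T$. For such $R$, changing variables gives
\[
\varpi(\mathsf m\mid\Omega R,X_m)=
\frac{\E_0\big[\mathbf 1\{\mathsf M(\mathbf A\Omega^T)=\mathsf m\}\,\mathsf L(\mathbf AR)\mid X_m\big]}{\E_0[\mathsf L(\mathbf A)\mid X_m]} .
\]
The integrand is $C^1$ in $R$. By invariance, the conditional mean of the norm of its gradient does not depend on $R$, and it is almost surely finite. Fubini's theorem therefore allows weak differentiation under the expectation, which proves (a). Summing over $\mathsf m$ gives a constant function of $R$, which proves (b).

For (c), let $A$ be the data matrix of batch $j$. Up to a matrix of rank at most $2\ell$ and norm $O(d)$, the matrix $D_j$ is the commutator of $K^{-1}$ with $A^TA-bK$. Apply Lemma~\ref{lem:decouple} with $\cG=\cF_{j-1}$ and $\mathsf J=M_j$. It gives $A^\circ$ independent of $\cF_j$ with $\E\|A-A^\circ\|^2=o(d^2)$. Then
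\[
\E\big\|\E[A^TA-bK\mid\cF_j]\big\|^2\le\E\|A^TA-A^{\circ T}A^\circ\|^2=o(d^3),
\]
and (c) follows from \eqref{eq:chain}.
\end{proof}

By (c), the memory has little information about a typical direction. We need the same for the particular directions that matter. Define
\[
\eta_m=\sup_\xi\ \limsup_{d\to\infty}\ \E\|T_m\xi\|^2,
\]
where $\xi$ ranges over the Krylov vectors at stage $m$ with $\|\xi\|\le1$. Then $\eta_0=0$.

\subsection{Two estimates}
Fix a frame $E$ at stage $m$. The first estimate says that $U=AE$ remains nearly Gaussian to an observer who knows the memory, the inputs of the next batch, and the orientation up to a suitable reflection of low rank.

\begin{proposition}[Hiding a frame]\label{prop:hide}
There are a random matrix $G$, drawn given $X_m$ independently of everything else, and a symmetric orthogonal matrix $R=R(X_m,G)$ with $RX_m=X_m$ and $\rank(R-I)=q$, for which the following holds. Put
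\[
\cH=\sigma(\Omega R,X_m,M_1,\dots,M_m),\qquad\tA=AR.
\]
There is a function $\widehat U$ of $(X_m,G,\tA)$ such that $\widehat U=U+o(\sqrt d)$ and, for large $d$,
\[
\E\KL\big(\Law(\widehat U\mid\cH,\tA)\,\|\,\gamma\big)\le Cb\,(\eta_m+\kappa).
\]
\end{proposition}

Both $AX_m=\tA X_m$ and the inputs seen by the algorithm, $A\Omega^T=\tA(\Omega R)^T$, are determined by $(\cH,\tA)$.

The second estimate bounds what the memory retains of a batch. Without the conditional expectation, its left side would in general be of order $bd$. Let $h(x)=x\log(e+1/x)$.

\begin{proposition}[Forgetting]\label{prop:forget}
If $\chi$ is a column of $U$ or of $S$, then for large $d$,
\[
\E\big\|\E[A^TQ\chi\mid\cF_{m+1}]\big\|^2\le C\,bd\;h(\eta_m+\kappa).
\]
\end{proposition}

We defer both proofs to Section~\ref{sec:estimates}.

\subsection{Main argument of the proof}

\begin{proposition}[Stability]\label{prop:stability}
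We have
\begin{equation}\label{eq:step}
\eta_{m+1}\le\max\{\eta_m,C\kappa\}+C\kappa\,h(\eta_m+\kappa).
\end{equation}
Consequently, $\eta_n+\kappa\le C_tn^{-2c_t}$ for some $c_t>0$ and all large $n$.
\end{proposition}

\begin{proof}
Let $\xi$ be a Krylov vector at stage $m+1$ with $\|\xi\|\le1$. We may assume that $\xi=P_{m+1}\xi$. By \eqref{eq:chain},
\[
T_{m+1}\xi=P_{m+1}T_m\xi+\E[\mathsf g\mid\cF_{m+1}],\qquad \mathsf g=\tfrac1dP_{m+1}D_{m+1}\xi .
\]
Both $\xi$ and $\mathsf g$ are functions of $X_m$ and the new batch, and this batch is independent of $\cF_m$. Lemma~\ref{lem:score}(b) thus gives $\E\ip{T_m\xi,\mathsf g}=0$, and so
\begin{equation}\label{eq:pyth}
\E\|T_{m+1}\xi\|^2\le\E\|T_m\xi\|^2+\E\big\|\E[\mathsf g\mid\cF_{m+1}]\big\|^2 .
\end{equation}

\emph{The old score.} By \eqref{eq:new}, $\xi=\xi_0+\xi_1+o(1)$, where $\xi_0$ is a Krylov vector at stage $m$ and $\xi_1=\sum_jg_j(K)\zeta_j$ for fixed continuous $g_j$. These two vectors are asymptotically orthogonal. Their squared norms therefore have limits $\alpha_0,\alpha_1$ with $\alpha_0+\alpha_1\le1$. Since $\zeta$ is independent of $T_m$, Lemma~\ref{lem:score}(c) gives $\E\|T_m\xi_1\|^2\to0$. Hence
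\begin{equation}\label{eq:old}
\limsup_d\E\|T_m\xi\|^2\le\alpha_0\eta_m .
\end{equation}

\emph{The new score.} The columns of $A^T\Phi$ lie in the span of $X_{m+1}$. Thus $A\xi=QA\xi$ and $P_{m+1}A^T=P_{m+1}A^TQ$, and
\begin{equation}\label{eq:g}
d\,\mathsf g=P_{m+1}\Big[K^{-1}A^TQA\xi-A^TQAK^{-1}\xi+A^TQS\,\XsT\xi-\Xs S^TQA\xi\Big].
\end{equation}
Since $\zeta$ is independent of $QA$, and $\E[A^TQA]\preceq bK$,
\[
\E\|QA\xi_1\|^2+\E\|QAK^{-1}\xi_1\|^2\le Cb\,\alpha_1+o(d).
\]
By the bound on $\|A\|_\op$, the contribution of $\xi_1$ to the first two terms of \eqref{eq:g} has second moment at most $Cbd\,\alpha_1+o(d^2)$. Also $\E\|QA\xi\|^2\le Cb$, and $\|S\|\le C\sqrt b$ outside an event of exponentially small probability. So the last term of \eqref{eq:g} has second moment at most $Cb^2$.

For the remaining terms, choose a frame such that $\xi_0$ and $K^{-1}\xi_0$ lie within $o_P(1)$ of $\operatorname{span}(X_m,E)$. Recall that $QAX_m=0$. Up to $o(\sqrt d)$, both $QA\xi_0$ and $QAK^{-1}\xi_0$ are then combinations of the columns of $QU$, with bounded $X_m$-measurable coefficients.

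Up to $o(d)$, what remains of \eqref{eq:g} is a sum of at most $3\ell+4$ vectors $A^TQ\chi$, each multiplied by a bounded $\cF_{m+1}$-measurable matrix. Proposition~\ref{prop:forget} gives
\[
\limsup_d\E\big\|\E[\mathsf g\mid\cF_{m+1}]\big\|^2\le C\kappa\,\alpha_1+C\kappa\,h(\eta_m+\kappa).
\]
Combine this with \eqref{eq:pyth} and \eqref{eq:old}. Since $\alpha_0\eta_m+\alpha_1C\kappa\le\max\{\eta_m,C\kappa\}$, we obtain \eqref{eq:step}.

\emph{Iteration.} Take $C\ge1$ in \eqref{eq:step} and put $x_m=\max\{\eta_m,C\kappa\}$. As long as $x_m\le1/e$, we have $x_{m+1}\le x_m(1+C'\kappa\log(1/x_m))$, and hence
\[
\log(1/x_{m+1})\ge(1-C'\kappa)\log(1/x_m).
\]
For large $n$, induction gives $x_m\le(C\kappa)^{\exp(-2C't)}\le1/e$ for all $m\le n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Continuity of the risk.} By Assumption~\ref{ass:labels} and Pinsker's inequality, $\bar{\mathcal L}(\hat y,u)=\E[\mathcal L(\hat y,y)\mid u]$ is Lipschitz in $u$, uniformly in $\hat y$. Hence
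\[
\mathsf r(\omega,V)=\inf_{\hat y}\int\bar{\mathcal L}(\hat y,\omega+V^{1/2}z)\,\gamma(\dif z)
\]
is bounded and Lipschitz in $(\omega,V^{1/2})$. For fixed $V$, the infimum is attained to any given accuracy by a piecewise constant function of $\omega$. It follows that $\mathcal R(V)=\E\,\mathsf r(\omega,V)$ and that $\mathcal R$ is continuous.

\emph{Upper bound.} Run Krylov SGD with $b=\lfloor\kappa d\rfloor$. Lemma~\ref{lem:se} gives the convergence in (ii). It also shows that $(\widehat X^Ta,u)$ has, in the limit, the covariance of $(\omega,u)$ with $V=V_n$.

To bound the memory, round every entry to $d^{-3}\mathbb Z\cap[-d^3,d^3]$ after each step. This changes the sum accumulated in each stage by $o_P(1)$, so the induction in Lemma~\ref{lem:se} is unaffected. Projecting $\widehat X$ onto a large fixed ball makes the expected squared error converge as well. By the previous paragraph, a suitable function of $\widehat X^Ta$ has limiting loss arbitrarily close to $\mathcal R(V_n)$.

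\emph{Lower bound.} Take a frame at stage $n$, and let the rows of $A$ be $b$ independent test inputs. The predictions on these inputs, the variables $\omega_i$ and the matrix $\beta$ in \eqref{eq:u} are all determined by $(\cH,\tA)$. By Propositions~\ref{prop:hide} and~\ref{prop:stability} and (G2), there is $U^\circ\sim\gamma$, independent of $(\cH,\tA)$, such that for large $d$
\[
\frac1b\sum_i\E\big\|u_i-\omega_i-\beta^TU_i^\circ\big\|^2\le C_tn^{-2c_t}.
\]
Replace $u_i$ by $\omega_i+\beta^TU_i^\circ$, condition on $(\cH,\tA)$, and average over $i$. For unit $v$ this gives
\begin{equation}\label{eq:lower}
\begin{aligned}
\liminf_d\big(\E\ip{v,\hat u-u}^2\big)^{1/2}&\ge(v^TV^{(n)}(t)v)^{1/2}-C_tn^{-c_t},\\
\liminf_d\E\,\mathcal L(\hat y,y)&\ge\mathcal R(V^{(n)}(t))-C_t\|\mathcal L\|_\infty\,n^{-c_t}.
\end{aligned}
\end{equation}

\emph{The limit.} Apply the first line of \eqref{eq:lower} to Krylov SGD with $n'$ stages. All the matrices involved lie between $0$ and $\rho$, so
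\[
V^{(n)}(t)\preceq V^{(n')}(t)+C_tn^{-c_t}I\qquad\text{for all $n'$ and all large $n$.}
\]
The sequence is therefore Cauchy; call its limit $V_\star(t)$. Sending $n\to\infty$ and $n'\to\infty$ separately gives the two sides of \eqref{eq:rate}, after enlarging $C_t$ to cover small $n$. Sending $n\to\infty$ in \eqref{eq:lower} and in the upper bound proves (i) and completes (ii).
\end{proof}

\section{Memory retains only the Krylov information}\label{sec:estimates}

Throughout this section we fix a stage $m$ and a frame $E$, and write $X=X_m$.

\subsection{Hiding a frame: proof of Proposition~\ref{prop:hide}}

\paragraph{The reflection.}
Put $H=(E^TK^2E)^{1/2}$ and $\Xi=KEH^{-1}$. Both $H$ and $H^{-1}$ are bounded. The columns of $\Xi$ are orthonormal Krylov vectors, and
\[
\Xi^TX=0,\qquad\Xi^TE=H^{-1}.
\]
Let $\Pi$ project onto the orthogonal complement of the columns of $X$, $\Xi$ and $E$. Let $G$ be $\Pi$ times an independent $d\times q$ matrix of independent $N(0,1/d)$ entries. Define
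\[
N=\Xi-G,\qquad\bar N=2N(N^TN)^{-1},\qquad R=I-\bar NN^T=I-2\Pi_N,
\]
where $\Pi_N$ projects onto the columns of $N$. Then $RX=X$, and $R$ approximately exchanges $\Xi$ and $G$. Since $N^TN=I+G^TG$, we have $\bar N=N+o(1)$.

Now $U=\tA RE=\tA(E-\bar NH^{-1})$. We set
\[
\widehat U=\tA(E-NH^{-1})=U+o(\sqrt d).
\]
Given $(X,\tA)$, this is an affine function of $G$, with linear part $G\mapsto\tA GH^{-1}$.

\paragraph{The conditional score.}
Given $X$, the matrix $\Omega'=\Omega R$ is Haar distributed and independent of $G$. Write $R_G$ for $R$, so that $\Omega=\Omega'R_G$ and $A=\tA R_G$. The conditional density of $G$ given $(\cH,\tA)$, on the matrices with $\Pi G=G$, is then proportional to
\begin{equation}\label{eq:density}
\exp\Big(-\frac d2\|G\|^2-\frac12\|\tA R_GK^{-1/2}\|^2\Big)\ \varpi(M_1,\dots,M_m\mid\Omega'R_G,X).
\end{equation}
Vary $G$ in a direction $w$. Differentiating the projection $\Pi_N$ gives
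\[
R\,\delta R=(I-\Pi_N)w\bar N^T-\bar Nw^T(I-\Pi_N).
\]
To first order, both $A$ and $\Omega$ are multiplied on the right by $I+R\,\delta R$. By Lemma~\ref{lem:score}(a), the logarithmic derivative of \eqref{eq:density} is $\ip{w,\mathsf z}$, where
\[
\mathsf z=-d\,G+(I-\Pi_N)(D'+d\,T_m)\bar N,\qquad D'=K^{-1}A^TA-A^TAK^{-1}.
\]

To move $\widehat U$, we use the following right inverse of $\tA$:
\[
\Theta=K_\Pi\tA^T(\tA K_\Pi\tA^T)^{-1},\qquad K_\Pi=\Pi K^{-1}\Pi .
\]
This choice produces the cancellation below. The change $G\mapsto G+\Theta\mathsf hH$ adds $\mathsf h$ to $\widehat U$ and leaves $G_0=G-\Theta\tA G$ fixed. Hence the conditional score of $\widehat U$ given $(\cH,\tA,G_0)$ is $\Theta^T\mathsf zH$. By (G1) and convexity of relative entropy, it suffices to prove
\begin{equation}\label{eq:fisher}
\E\|\Theta^T\mathsf zH+\widehat U\|^2\le Cb(\eta_m+\kappa).
\end{equation}

\paragraph{Evaluation of the score.}
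The matrix $A$ is independent of $(\cF_m,G)$, so (G4) applies conditionally on them. The matrix $RK_\Pi-K^{-1}$ has bounded rank and norm, which gives $\tA K_\Pi=AK^{-1}+O(\sqrt b)$. In the same way $\tA=A+O(\sqrt b)$. Moreover,
\[
\tfrac1dAK^{-1}A^T=I+O(\sqrt\kappa),\qquad\tfrac1dAK^{-2}A^T=\mu_{-1}I+O(\sqrt\kappa).
\]
The rows of $\tA\Pi$ are conditionally i.i.d.\ Gaussian with covariance at least $\underline K\Pi$. Therefore $(\tA K_\Pi\tA^T)^{-1}=O(1/d)$. Combining these facts,
\begin{equation}\label{eq:theta}
\begin{gathered}
d\,\Theta^T=(I+O(\sqrt\kappa))\,ARK_\Pi,\qquad\Theta=O(d^{-1/2}),\\
\Theta^TA^T=I+O(\sqrt\kappa),\qquad\Theta^TK^{-1}A^T=\mu_{-1}I+O(\sqrt\kappa).
\end{gathered}
\end{equation}
We treat the three terms of $\mathsf z$ in turn.

\emph{Prior.} We have $K_\Pi G=K^{-1}G+o(1)$ and $N^TK^{-1}G=-\mu_{-1}I+o(1)$. Thus $RK_\Pi G=K^{-1}G+\mu_{-1}N+o(1)$, and
\begin{equation}\label{eq:prior}
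-d\,\Theta^TG=-AK^{-1}G-\mu_{-1}AN+O(\sqrt{\kappa b}).
\end{equation}

\emph{Inputs.} Both $AN$ and $AK^{-1}N$ are $O(\sqrt b)$. Hence $\Pi_ND'\bar N=O(b)$ and $\Theta^T\Pi_ND'\bar N=O(\sqrt{\kappa b})$. By \eqref{eq:theta},
\begin{equation}\label{eq:inputs}
\Theta^T(I-\Pi_N)D'\bar N=\mu_{-1}AN-AK^{-1}N+O(\sqrt{\kappa b}).
\end{equation}
Since $N+G=\Xi$, the sum of \eqref{eq:prior} and \eqref{eq:inputs} is
\[
-AK^{-1}\Xi+O(\sqrt{\kappa b})=-UH^{-1}+O(\sqrt{\kappa b}).
\]

\emph{Memory.} The matrix $\mathsf v=(I-\Pi_N)T_m\bar N$ is determined by $(\cF_m,G)$. By \eqref{eq:theta} and the conditional Cauchy--Schwarz inequality,
\[
\E\|d\,\Theta^T\mathsf v\|^2\le Cb\,\E\|\mathsf v\|^2\le Cb\,\big(\E\|T_m\Xi\|^2+\E\|T_mG\|^2\big)\le Cb\,(\eta_m+o(1)).
\]
The last step uses the definition of $\eta_m$ for $\Xi$, and Lemma~\ref{lem:score}(c) for $G$.

Adding the three terms and multiplying by $H$ proves \eqref{eq:fisher}. \qed

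\subsection{Forgetting: proof of Proposition~\ref{prop:forget}}
Let $\Delta$ be as in Lemma~\ref{lem:features}. By that lemma it suffices to bound
\[
\mathsf e=\E\|w\|^2,\qquad\text{where}\quad w=\E[A^T\Delta\mid\cF_{m+1}].
\]
Take $G,R,\cH,\tA,\widehat U$ from Proposition~\ref{prop:hide}, and let $\cD=\sigma(\cH,\tA,Y)$. The variables $M_{m+1}$, $\Phi$ and $\tA^T\Phi$ are $\cD$-measurable. The vector $\tilde w=Rw$ is a function of $(\cH,G,M_{m+1},\tA^T\Phi)$, and
\begin{equation}\label{eq:e}
\mathsf e=\E\ip{\Delta,Aw}=\E\ip{\Delta,\tA\tilde w}.
\end{equation}

\paragraph{The residual is spread out given $\cD$.}
Consider a reference law for $(\widehat U,Y)$ given $(\cH,\tA)$, under which $\widehat U\sim\gamma$ and the labels are drawn independently from $p(\cdot\mid\omega_i+\beta^T\widehat U_i)$. By Proposition~\ref{prop:hide}, Assumption~\ref{ass:labels} and convexity, the true law has expected relative entropy at most $Cb(\eta_m+\kappa)+C\,\E\|U-\widehat U\|^2$ from it. Under the reference law, the posterior of $\widehat U$ is the product of the laws \eqref{eq:pi}. The chain rule therefore gives
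\begin{equation}\label{eq:post}
\E\KL\Big(\Law(\widehat U\mid\cD)\ \Big\|\ \bigotimes_i\pi_i\Big)\le Cb(\eta_m+\kappa).
\end{equation}

Fix $L,\tau\ge1$. The entry $\chi_i$ is a coordinate of $U_i$ or of $s(\omega_i+\beta^TU_i,y_i)$, and it is sub-Gaussian. Clip it at $\pm L$ and, in the second case, mollify it in $u$. This gives $\cD$-measurable functions $\psi_i$, bounded by $L$, with
\[
\limsup_d\E|\chi_i-\psi_i(U_i)|^2\le Ce^{-cL^2}.
\]
The law of $(u_i,y_i)$ converges in total variation. So the mollifier, and with it the Lipschitz constant of $\psi_i$, can be chosen independently of $d$. Put $\widehat\Delta_i=\psi_i(\widehat U_i)-\int\psi_i\,\dif\pi_i$. Then
\[
\E\|\Delta-\widehat\Delta\|^2\le Cbe^{-cL^2}+o(d).
\]

The matrix $\E[\widehat\Delta\widehat\Delta^T\mid\cD]$ has trace at most $4L^2b$. Its spectral projection $\Pi_\tau$ onto the eigenvalues above $\tau$ thus has rank at most $4L^2b/\tau$. Set $\Delta'=(I-\Pi_\tau)\widehat\Delta$, which is a function of $(\cD,G)$. Then
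\begin{equation}\label{eq:spread}
\|\Delta'\|^2\le4L^2b,\qquad\E[\Delta'\Delta'^T\mid\cD]\preceq\tau I .
\end{equation}
Applying (G3) to $\Pi_\tau\widehat\Delta$ conditionally on $\cD$, and using \eqref{eq:post}, we also get
\begin{equation}\label{eq:err}
\E\|\Delta-\Delta'\|^2\le Cb\,\varepsilon+o(d),\qquad\varepsilon=L^2(\eta_m+\kappa)+e^{-cL^2}+L^4/\tau .
\end{equation}

\paragraph{Replicas carry little information.}
We claim that
\begin{equation}\label{eq:info}
\mathcal I(G;\tA,Y\mid\cH)\le Cb .
\end{equation}
The left side is at most the expected relative entropy of $\Law(\tA,Y\mid\cH,G)$ from the law of an unreflected batch. Each input contributes $\frac12\tr(K^{-1}(RKR-K))\le C$, because $R-I$ has rank $q$. Each label contributes at most $C\,\E\|\XsT(R-I)a_i\|^2\le C$. This proves \eqref{eq:info}.

Let $k=\lceil L^2b/\tau\rceil$. Draw $G^1,\dots,G^k$ so that $G,G^1,\dots,G^k$ are i.i.d.\ given $\cD$. By conditional independence and \eqref{eq:info},
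\[
\mathcal I(G^1,\dots,G^k;A,Y\mid\cH,G)\le\mathcal I(G^1,\dots,G^k;\tA,Y\mid\cH)\le Ckb .
\]
The state $M_{m+1}$ adds at most $J\log2=o(d^2)$. Apply Lemma~\ref{lem:decouple} with $\cG=\sigma(\cH,G)$ and $\mathsf J=(M_{m+1},G^1,\dots,G^k)$. It gives $A^\circ$, independent of $(\cG,A^T\Phi,\mathsf J)$, with
\begin{equation}\label{eq:couple}
\E\|A-A^\circ\|^2\le Ckb+o(d^2).
\end{equation}

\paragraph{Averaging over replicas.}
Let $\Delta^j$ and $\tilde w^j$ be $\Delta'$ and $\tilde w$ evaluated at $G^j$ in place of $G$, with $\cD$ fixed. Put $\mathsf T=\frac1k\sum_j\Delta^j(\tilde w^j)^T$. Each pair $(\cD,G^j)$ has the law of $(\cD,G)$, so
\begin{equation}\label{eq:avg}
\E\ip{\Delta',\tA\tilde w}=\E\ip{\tA,\mathsf T}=\E\ip{A^\circ R,\mathsf T}+\E\ip{(A-A^\circ)R,\mathsf T}.
\end{equation}
The vectors $R\tilde w^j$ are functions of $(\cG,A^T\Phi,\mathsf J)$, and so they are independent of $A^\circ$. Hence $\E\|A^\circ R\tilde w^j\|^2\le\overline Kb\,\mathsf e$. By \eqref{eq:spread}, the first term on the right of \eqref{eq:avg} is at most $CLb\sqrt{\mathsf e}$.

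For the second term, Cauchy--Schwarz and \eqref{eq:spread}, applied to each coordinate of $\tilde w$, give $\|\E[\Delta'\tilde w^T\mid\cD]\|^2\le\tau\,\E[\|\tilde w\|^2\mid\cD]$. The replicas are conditionally i.i.d., so
\[
\E\|\mathsf T\|^2\le\big(\tau+4L^2b/k\big)\,\mathsf e\le5\tau\,\mathsf e .
\]
By \eqref{eq:couple} and the choice of $k$, the second term is at most $(CLb+o(d))\sqrt{\mathsf e}$.

Finally, \eqref{eq:err} and the bound on $\|A\|_\op$ give
\[
|\E\ip{\Delta-\Delta',\tA\tilde w}|\le\big(C\sqrt{bd\,\varepsilon}+o(d)\big)\sqrt{\mathsf e}.
\]
Insert these bounds in \eqref{eq:e}. Since $L^2b^2\le2bd\,\varepsilon$ for large $d$, we find $\limsup_d\mathsf e/(bd)\le C\varepsilon$. Let $\tau\to\infty$, and take $L^2=C\log(e+1/(\eta_m+\kappa))$. \qed

\appendix
\section{Analysis of examples}\label{app:examples}

\subsection{Spiked covariance: proof of Proposition~\ref{prop:spiked}}
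The vector $\Gamma_m^T(u,x)$ is the $L^2$ projection of $\phi_m$ onto the linear functions of $(u,x)$. Write $f=f_{V_m}$. Then $\E[f\mid x]=0$ and $\E[f(u-\omega)^T]=F(V_m)V_m$, so the projection of $f$ is $F(V_m)(u-\omega)$. Up to an orthogonal change of basis and an $o_P(1)$ error, the columns of $W_m\Gamma_m$ are therefore those of
\[
X'=X(X^TKX)^{-1/2}\qquad\text{and}\qquad X''=(\Xs-X'X'^TK\Xs)F_\circ,
\]
where $F_\circ F_\circ^T=F(V_m)$.

Suppose, by induction, that the span of the buffers has a basis $\Psi c+\zeta'+o_P(1)$. Here $c$ is deterministic, and the columns of $\zeta'$ are asymptotically orthonormal and orthogonal to $\Psi$. Put $\Sigma_m=cc^T$ and $\mathsf C_m=(\Lambda^{-1}+\Sigma_m)^{-1}$. Gaussian conditioning gives $V_m=\beta^T\mathsf C_m\beta$. Also,
\[
\Psi^TX'X'^T\Psi\to c(I+c^T\Lambda c)^{-1}c^T=\Sigma_m(I+\Lambda\Sigma_m)^{-1}.
\]
Modulo the old buffers and $o_P(1)$ errors,
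\[
KX'\equiv\Psi(\Lambda-I)\Psi^TX',\qquad
KX''\equiv\Psi\big[I+(\Lambda-I)(I+\Sigma_m\Lambda)^{-1}\big]\beta F_\circ=\Psi(I+\Sigma_m)\mathsf C_m\beta F_\circ .
\]
Since $K^{1/2}\zeta=\zeta+o_P(1)$, equation \eqref{eq:new} shows that the induction hypothesis persists. It also shows that $\Sigma_{m+1}-\Sigma_m$ is $\kappa$ times the right side of \eqref{eq:spiked}. So the recursion is exactly Euler's scheme for \eqref{eq:spiked}.

The right side of \eqref{eq:spiked} is bounded on $\{\Sigma\succeq0\}$, because $F\preceq\E[ss^T]$. The scheme thus converges once we know that $F$ is locally Lipschitz on $\{0\prec V\preceq\rho\}$. To check this, let $\mathsf Z=\int p(y\mid u)\,N(\omega,V)(\dif u)$. Then $F(V)$ is the mean, over $\omega\sim N(0,\rho-V)$, of
\[
j(\omega,V)=\int\frac{\nabla_\omega\mathsf Z\,\nabla_\omega\mathsf Z^T}{\mathsf Z}\,\dif y .
\]
Any derivative of $\mathsf Z$ in $(\omega,V)$, divided by $\mathsf Z$, is the conditional expectation of a polynomial in $u-\omega$. By H\"older's inequality, the derivatives of $j$ are bounded uniformly in $\omega$ and locally uniformly in $V\succ0$. Gaussian interpolation in the covariance $\rho-V$ now gives the Lipschitz bound. \qed

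\subsection{Conjugate gradients: proof of Proposition~\ref{prop:cg}}
Define vectors of polynomials by $\mathbf r_0=1$ and $\mathbf r_{m+1}(z)=(\mathbf r_m(z),\sqrt\kappa\,z\,\Gamma_m^T\mathbf r_m(z))$. By \eqref{eq:recursion}, $\sB_m\succeq\mathbf r_m\mathbf r_m^T\,\nu$. Write $\|v\|_m^2=v^TB_mv$. Since projections are contractions, $\|\Gamma_mc\|_m\le\|c\|$. By \eqref{eq:recursion} again,
\[
\|(v,c)\|_{m+1}^2=\alpha^2+\mu_2\|c\|^2,\qquad
\alpha^2=\int\lambda\,(v+\sqrt\kappa\lambda\Gamma_mc)^T\sB_m(\dif\lambda)(v+\sqrt\kappa\lambda\Gamma_mc).
\]
The triangle inequality gives $\|v\|_m\le\alpha+\sqrt\kappa\,\overline K\|c\|$.

Suppose that $|v^T\mathbf r_m(z)|\le\theta_m\|v\|_m$ for all $v$ and all $|z|=2\overline K$. This holds for $m=0$ with $\theta_0=\rho^{-1/2}$. Then
\[
|(v,c)^T\mathbf r_{m+1}(z)|\le\theta_m\big(\alpha+3\sqrt\kappa\,\overline K\|c\|\big)
\le\theta_m\big(1+9\kappa\overline K^2/\mu_2\big)^{1/2}\|(v,c)\|_{m+1}.
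\]
So we may take $\theta_n=\rho^{-1/2}\exp(9t\overline K^2/(2\mu_2))$, which is at most $\rho^{-1/2}2^k$.

Choose $v$ with $v^T(u,x)=u-\omega$ at stage $n$, and let $r=v^T\mathbf r_n$. Then $\|v\|_n^2=V_n$, $r(0)=1$ and $\int\lambda r^2\dif\nu\le V_n$. Let $r_k$ be the Taylor polynomial of $r$ of degree $k$. By Cauchy's estimates, $|r-r_k|\le2^{-k}\theta_n\sqrt{V_n}\le\sqrt{V_n/\rho}$ on $[0,\overline K]$. Hence $\int\lambda r_k^2\,\dif\nu\le4V_n$. Let $n\to\infty$. \qed

\end{document}
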